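# Two Inference Calls Suffice for Bounded Regret in Maximum Margin Structured Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Over $T$ rounds, the prediction loss of the online subgradient method exceeds the structured hinge loss of the best weight vector by $O(\sqrt{T\log T})$. We give a randomized polynomial time learner whose expected regret is $O(d)$ for every $T$, where $d$ is the number of features. It calls plain inference twice per round, never uses loss-augmented inference, and allows arbitrary losses, label sets and noise. We also determine what inference calls are worth to a one-pass learner. With one call per round the optimal regret is $\Theta(\sqrt T)$, and $\mathrm{poly}(d)$ calls improve on two by at most a factor $O(\log d)$. For a wide range of budgets $Q$, the optimal regret is $\Theta(d/\log Q)$.

## 1 Introduction

Maximum margin methods train a structured predictor through a convex upper bound on its prediction loss, the structured hinge loss. The main online guarantee of (Ratliff et al., 2007, Theorem 5.2) is that the cumulative prediction loss of the subgradient method is within $O(U\sqrt{T\log T})$ of the hinge loss of any weight vector of norm at most $U$. The structured perceptron (Collins, 2002), analyzed as in (Shivaswamy & Joachims, 2012), removes the logarithm.

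To our knowledge, published bounds below $\sqrt T$ need further assumptions. For the zero-one loss on $K$ classes, (van der Hoeven, 2020) obtains $O(KU^2)$, but $K$ is exponential in structured problems. The finite bounds of (Sakaue et al., 2024; 2025) compare against smooth surrogates, and the former paper notes that its approach seems difficult to apply to the hinge loss. For separable data, online inverse optimization gives $O(Ud)$ (Cai et al., 2026, following Dewasurendra) and even $O(U\sqrt d)$ (Sakaue, 2026; Gupta et al., 2026). The quantity those methods control can grow like $\sqrt T$ when labels are arbitrary.

We remove the dependence on $T$ while using a weaker oracle than the subgradient method does. The table gives our bounds on the optimal regret with $Q$ plain inference calls per round, for $d\ge2$ and $T\ge d^2$.

| Calls per round | Upper bound | Lower bound |
|---|---|---|
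| $Q=1$ | $2U\sqrt T$ (known) | $U\sqrt T/2$ |
| $Q\ge2$ | $20U(d+1)$ | $\Omega(Ud/\ln(Qd))$ |
| $T^7\le Q\le e^{\sqrt{d/\ln T}}$ | $O(Ud/\ln Q)$ | $\Omega(Ud/\ln Q)$ |

The method joins two lines of work. From (van der Hoeven, 2020) we take the idea that randomized prediction opens a gap below the surrogate, which can pay for learning. From follow the perturbed leader (Kalai & Vempala, 2005) we take a smoothed potential (Abernethy et al., 2014). Our noise is that of objective perturbation (Chaudhuri et al., 2011), whose stability was used for regret bounds in (Abernethy et al., 2019). Comparing the losses of two inference outputs appears in (Sokolov et al., 2015). The new step is to run inference at an average of perturbed leaders tilted toward a random half-space. We show that the gap left by this one extra label pays for the whole update, whatever the true label is.

## 2 Online maximum margin structured classification

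Example $t$ consists of a finite label set $\mathcal Y_t$, features $f_t:\mathcal Y_t\to\mathbb R^d$ with $\|f_t(y)\|\le1$, a true label $y_t$, and a loss $\mathcal L_t$ that is zero at $y_t$ and positive elsewhere. Weights lie in a nonempty closed convex set $\mathcal W$. Inference and the hinge loss are

$$h_t(w)=\arg\max_{y\in\mathcal Y_t}w^Tf_t(y),\qquad r_t(w)=\max_{y\in\mathcal Y_t}\big(w^Tf_t(y)+\mathcal L_t(y)\big)-w^Tf_t(y_t).$$

Ties are broken in a fixed order that is part of the example. The sequence of examples is arbitrary and fixed in advance.

**Definition 2.1: $Q$-call learner.** *In round $t$, a $Q$-call learner queries $h_t$ at most $Q$ times, each time receiving a label and its features. It predicts a label $\hat y_t$ that it has received. After predicting, it sees $f_t(y_t)$ and the loss of each label received in the round. It has no other access to the example and cannot query it in later rounds.*

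For $\mathcal W$ the ball of radius $U$, let $R(T,Q)$ be the infimum over $Q$-call learners of the worst-case regret

$$E\sum_{t=1}^T\mathcal L_t(\hat y_t)-\min_{w\in\mathcal W}\sum_{t=1}^Tr_t(w).$$

The perceptron gives the known bound $R(T,1)\le2U\sqrt T$. It predicts with weight $\sum_{s<t}v_s$, where $v_s=f_s(y_s)-f_s(\hat y_s)$. This weight has nonpositive inner product with $v_t$, so $\|\sum_{t\le T}v_t\|^2\le4T$. The bound follows by summing $\mathcal L_t(\hat y_t)\le r_t(w)+w^Tv_t$.

## 3 Prediction via perturbed leaders

Let $C_t$ be the set of labels received in round $t$. As in working set methods (Tsochantaridis et al., 2005), we restrict the hinge loss to these labels:

$$\hat r_t(w)=\max_{y\in C_t}\big(w^Tf_t(y)+\mathcal L_t(y)\big)-w^Tf_t(y_t)\le r_t(w).$$

The learner knows $\hat r_t$ at the end of the round.

**Definition 3.1: Perturbed leader.** *For $\theta\in\mathbb R^d$ let*

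$$H_t(\theta)=\max_{w\in\mathcal W}\Big(\theta^Tw-\frac\lambda2\|w\|^2-\sum_{s<t}\hat r_s(w)\Big).$$

*The perturbed leader $w_t(\theta)$ is the maximizer.*

By strong convexity, the convex function $H_t$ has the $1/\lambda$-Lipschitz gradient $w_t$. In particular, $\tau\mapsto u^Tw_t(\theta+\tau u)$ is nondecreasing for all $u$ and $\theta$. We call this property monotonicity.

**Algorithm 1: Two-call prediction.** Let $\epsilon=1/20$ and $\beta=1-4\epsilon$, and let $\zeta$ have density proportional to $e^{-\epsilon\|\zeta\|}$. In round $t$:

1. Set $m=E\,w_t(\zeta)$ and $y^0=h_t(m)$.
2. Draw $G\sim N(0,I)$. Set $\xi=E_\zeta[w_t(\zeta)\operatorname{sign}(G^T\zeta)]$ and $y^1=h_t(m+\beta\xi)$.
3. Predict $y^0$ or $y^1$ with equal probability, and then record $\hat r_t$.

Both queries are weighted averages of perturbed leaders, so they lie in $\mathcal W$. This matters when inference is tractable only on $\mathcal W$. Section 5 replaces the expectations by sample averages.

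The second algorithm uses a larger budget. For a distribution $\pi$ on labels, write $\mathcal L_t(\pi)=E_{y\sim\pi}\mathcal L_t(y)$ and $g(\pi)=E_{y\sim\pi}f_t(y)-f_t(y^0)$. Let $\mathbf 1_y$ be the point mass at $y$.

**Algorithm 2: $Q$-call prediction.** Given $T\ge3$ and $Q\ge T^7$, set

$$M=\lfloor Q^{1/7}\rfloor,\quad k=\ln M,\quad n=M^4,\quad\sigma=\frac{64}{\sqrt k},\quad\gamma=64\max\Big\{\frac{\sqrt d}{k},\sqrt{8\ln T}\Big\}.$$

Let $\lambda=1/U$, $\bar\gamma^2=\gamma^2+\sigma^2$ and $\zeta\sim N(0,\bar\gamma^2I)$. Let $\Psi_t(z)$ be the mean of $H_t$ under $N(z,\gamma^2I)$. In round $t$:

1. Set $m=E\,w_t(\zeta)$ and $y^0=h_t(m)$.
2. Independently for $i=1,\dots,n$, draw $M$ independent shifts $z\sim N(0,\sigma^2I)$. For each shift, take $T$ Frank–Wolfe steps to minimize $\Psi_t(z-g(q))$ over distributions $q$, obtaining $q_z$. Let $z_i$ be the shift with the largest gain $\Gamma(z)=\Psi_t(z)-\Psi_t(z-g(q_z))$.
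3. Predict from $\frac78\mathbf 1_{y^0}+\frac1{8n}\sum_iq_{z_i}$, and then record $\hat r_t$.

A Frank–Wolfe step is one inference call at a gradient of $\Psi_t$. A round therefore makes at most $1+nMT\le1+M^6\le Q$ calls.

## 4 Theoretical results

One potential argument covers both algorithms. Let $p_t$ be the distribution from which $\hat y_t$ is drawn in step 3, and define

$$\Phi_t(\theta)=E_\zeta H_t(\theta+\zeta),\qquad\Delta_t=\mathcal L_t(p_t)+\Phi_{t+1}(0)-\Phi_t(0).$$

Within a round we condition on the past, drop the index $t$, and write

$$v=f_t(y_t)-f_t(y^0),\qquad S=\Phi(2v)-\Phi(0).$$

Then $\|v\|\le2$, $m=\nabla\Phi(0)$, and $m^Tv\le0$.

**Lemma 4.1: Potential inequality.** *For every $w\in\mathcal W$,*

$$\sum_{t=1}^T\mathcal L_t(p_t)\le\sum_{t=1}^Tr_t(w)+\frac\lambda2\|w\|^2+\Phi_1(0)+\sum_{t=1}^T\Delta_t.\tag1$$

*Moreover, if $\pi$ is a random distribution on $C_t$, coupled in any way with $\zeta$, then*

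$$2\Delta\le S+E_{\zeta,\pi}\big[H(\zeta-2g(\pi))-H(\zeta)+2\mathcal L(p)-2\mathcal L(\pi)\big].\tag2$$

*Proof.* Since $E\zeta=0$, Jensen's inequality gives $\Phi_{T+1}(0)\ge H_{T+1}(0)\ge-\frac\lambda2\|w\|^2-\sum_tr_t(w)$. Summing the definition of $\Delta_t$ proves (1).

A maximum dominates an average, so $\hat r_t(w)\ge\mathcal L(\pi)+w^T(g(\pi)-v)$. Hence

$$H_{t+1}(\zeta)\le H(\zeta+v-g(\pi))-\mathcal L(\pi)\le\tfrac12H(\zeta+2v)+\tfrac12H(\zeta-2g(\pi))-\mathcal L(\pi).$$

Taking expectations proves (2). □

### 4.1 Regret bound with two calls

**Theorem 4.2: Bounded regret with two calls.** *For every $T$, every $\lambda>0$ and every $w^*\in\mathcal W$, Algorithm 1 satisfies*

$$E\sum_{t=1}^T\mathcal L_t(\hat y_t)\le\sum_{t=1}^Tr_t(w^*)+\frac\lambda2\|w^*\|^2+\frac{200\,d(d+1)}\lambda.$$

*If $\|w^*\|\le U$ and $\lambda=20(d+1)/U$, then*

$$E\sum_{t=1}^T\mathcal L_t(\hat y_t)\le\sum_{t=1}^Tr_t(w^*)+20U(d+1).$$

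*Proof.* The norm of $\zeta$ has a Gamma distribution with shape $d$ and scale 20. Thus $\Phi_1(0)\le E\|\zeta\|^2/(2\lambda)=200d(d+1)/\lambda$. By (1), it suffices to prove $E_G\Delta\le0$. The form of the density implies, for any $F\ge0$ and $a\in\mathbb R^d$,

$$e^{-\epsilon\|a\|}EF(\zeta)\le EF(\zeta+a)\le e^{\epsilon\|a\|}EF(\zeta).\tag3$$

*Step 1: the gap left by the second label.* Fix $G$. Put

$$g=f(y^1)-f(y^0),\qquad b=\mathcal L(y^1)-\mathcal L(y^0),\qquad\varphi(\theta)=b+g^Tw(\theta).$$

If $\pi$ gives weight $\alpha/2$ to $y^1$ and the rest to $y^0$, where $\alpha\in[0,2]$, then the bracket in (2) equals

$$H(\zeta-\alpha g)-H(\zeta)+(1-\alpha)b=b-\int_0^\alpha\varphi(\zeta-sg)\,ds.$$

By monotonicity the integrand is nonincreasing in $s$. The best $\alpha$ for the given $\zeta$ therefore makes the bracket equal to $b-\int_0^2\varphi_+(\zeta-sg)\,ds$, where $\varphi_+=\max\{\varphi,0\}$.

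By (3) and $\|g\|\le2$, we have $E\varphi_+(\zeta-sg)\ge(1-2\epsilon s)E\varphi_+(\zeta)$. Also $b=E\varphi(\zeta)-m^Tg$. So the expected bracket is at most

$$-m^Tg+E\varphi(\zeta)-(2-4\epsilon)E\varphi_+(\zeta)\le-m^Tg-\beta E|\varphi(\zeta)|.$$

Since $\operatorname{sign}(G^T\zeta)$ has mean zero, $E|\varphi(\zeta)|\ge E[\varphi(\zeta)\operatorname{sign}(G^T\zeta)]=\xi^Tg$. Under the weight $m+\beta\xi$, the label $y^1$ scores at least as well as both $y^0$ and $y_t$. Therefore

$$2\Delta\le S-(m+\beta\xi)^Tg\le S-\big((m+\beta\xi)^Tv\big)_+.\tag4$$

If $v=0$, this finishes the proof. Assume $v\ne0$.

*Step 2: averaging over half-spaces.* Let $c(\zeta)$ be the cosine of the angle between $\zeta$ and $v$, and let

$$\kappa=E[v^Tw(\zeta)\,c(\zeta)].$$

A random hyperplane separates two vectors with probability equal to their angle divided by $\pi$ (see Goemans & Williamson, 1995). Hence

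$$E_G[\operatorname{sign}(G^Tv)\,\xi^Tv]=\frac2\pi E[v^Tw(\zeta)\arcsin c(\zeta)]\ge\frac2\pi\kappa.$$

To see the inequality, pair $\zeta$ with its reflection $\zeta'$ in $v^\perp$, which has the same law and the opposite cosine. By monotonicity, $v^Tw(\zeta)-v^Tw(\zeta')$ is zero or has the sign of $c(\zeta)$. The odd function $\arcsin c-c$ also has the sign of $c$, so each pair contributes a nonnegative amount to the difference of the two sides. The same pairing shows $\kappa\ge0$.

Since $E_G\xi=0$, we obtain

$$E_G\big((m+\beta\xi)^Tv\big)_+\ge E_G\Big[\frac{1+\operatorname{sign}(G^Tv)}2(m+\beta\xi)^Tv\Big]\ge\frac12m^Tv+\frac\beta\pi\kappa.\tag5$$

*Step 3: the cost of the update.* Let $D(\theta)$ be the derivative of $s\mapsto v^Tw(\theta+sv)$ at $s=0$. It exists almost everywhere and is bounded and nonnegative. Integration by parts against the density of $\zeta$ gives $ED(\zeta)=\epsilon\|v\|\kappa\le2\epsilon\kappa$. Taylor's formula and (3) then give

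$$S=2m^Tv+\int_0^2(2-s)\,ED(\zeta+sv)\,ds\le2m^Tv+4\epsilon e^{4\epsilon}\kappa.\tag6$$

Finally, $4\epsilon e^{4\epsilon}<1/4<\beta/\pi$. Combining (4), (5) and (6) yields $2E_G\Delta\le\frac32m^Tv\le0$. □

Running the perceptron for the first $(d+1)^2$ rounds and Algorithm 1 afterwards gives regret at most $22U\min\{\sqrt T,d+1\}$, without knowledge of $T$.

### 4.2 Regret bound with many calls

Selecting the best of many shifts lets us use less noise, which lowers the initial potential. We need two published facts.

- **Frank–Wolfe** (Jaggi, 2013). For a convex function with $L$-Lipschitz gradient on a compact convex set of diameter $D$, the error after $j\ge1$ steps is at most $2LD^2/(j+2)$.
- **Hypercontractivity** (Nelson, 1973). Let $X,X'$ be jointly Gaussian standard vectors with cross-covariance $\rho I$. If $1<p\le q$ and $\rho^2\le(p-1)/(q-1)$, then $\|E[\psi(X)\mid X']\|_q\le\|\psi(X)\|_p$ for every $\psi$.

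**Theorem 4.3: Regret with $Q$ calls.** *Let $\mathcal W$ lie in the ball of radius $U$, and let $T\ge3$ and $Q\ge T^7$. For an absolute constant $C$, the regret of Algorithm 2 is at most*

$$CU\Big(\frac d{\ln Q}+\sqrt{d\ln T}\Big).$$

*Proof.* Since $M\ge T\ge3$, we have $k\ge1$, $k=\Omega(\ln Q)$ and $\sigma\le64\le\gamma$. Thus $\Phi_1(0)\le UE\|\zeta\|\le U\gamma\sqrt{2d}$, which has the claimed order. By (1), it suffices to prove $E\Delta\le O(U/T)$.

*Step 1: a coupling.* Fix $z_1,\dots,z_n$. Let $\mu$ be the law of $\zeta$, and let $\Lambda_z$ be the density of $N(z,\gamma^2I)$ with respect to $\mu$. Put

$$\bar\Lambda=\frac1n\sum_i\Lambda_{z_i},\qquad\delta=\int(\bar\Lambda/4-1)_+\,d\mu.$$

Multiply each measure $\frac1{4n}N(z_i,\gamma^2I)$ by $\min\{1,4/\bar\Lambda\}$. This removes total mass $\delta$ and makes the sum of the measures at most $\mu$. Share out the remainder of $\mu$ so that each index $i\ge1$ again has mass $1/(4n)$ and a new index 0 has mass $3/4$. This defines a pair $(\zeta,J)$ with $\zeta\sim\mu$.

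Set $\pi=\mathbf 1_{y^0}$ if $J=0$, and $\pi=\frac12(\mathbf 1_{y^0}+q_{z_J})$ otherwise. Then $E\pi$ is the prediction distribution, so the loss terms in (2) cancel. The remaining integrand has absolute value at most $2U$, because $H$ is $U$-Lipschitz. Accounting for the mass removed and restored gives

$$2\Delta\le S-\frac1{4n}\sum_i\Gamma(z_i)+4U\delta.\tag7$$

*Step 2: the removed mass is small.* This is a soft covering argument in the sense of (Wyner, 1975). The $z_i$ are i.i.d. Each is one of $M$ Gaussian samples, so it has a density $\psi\le M$ with respect to $N(0,\sigma^2I)$.

Write $\zeta=z+\gamma N$ with independent $z\sim N(0,\sigma^2I)$ and $N\sim N(0,I)$. The mean $\Lambda$ of $\bar\Lambda$ over the $z_i$ satisfies $\Lambda(\zeta)=E[\psi(z)\mid\zeta]$. Apply hypercontractivity with

$$\rho=\sigma/\bar\gamma,\qquad p=1+1/k,\qquad q=1+\bar\gamma^2/64^2\ge8\ln T.$$

Since $E\psi(z)^p\le M^{1/k}=e$, we get $\|\Lambda\|_q\le e$. Therefore

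$$\int(\Lambda/4-1)_+\,d\mu\le\int(\Lambda/4)^q\,d\mu\le(e/4)^q\le1/T.$$

For $z\sim N(0,\sigma^2I)$, a Gaussian integral gives $E\int\Lambda_z^2\,d\mu=(1+\sigma^2/\gamma^2)^d\le e^k=M$. By independence and $\psi\le M$,

$$E\int(\bar\Lambda-\Lambda)^2\,d\mu\le M^2/n\le1/T^2.$$

By Cauchy–Schwarz, these two estimates give $E\delta\le2/T$.

*Step 3: the gain is large.* The gradient of $\Psi$ is $U/\gamma$-Lipschitz, since $\nabla^2\Psi(z)=E[w(z+\gamma N)N^T]/\gamma$. The Frank–Wolfe bound, with $\mathbf 1_{y_t}$ as competitor, and convexity give

$$\Gamma(z)\ge\Psi(z)-\Psi(z-v)-8U/T\ge v^T\nabla\Psi(z-v)-8U/T.\tag8$$

If $v=0$, then (7) and (8) finish the proof. Otherwise let $u=v/\|v\|$, let $\zeta^\perp$ be the part of $\zeta$ orthogonal to $u$, and let $Z\sim N(0,1)$. Define

$$a(\tau)=E\,u^Tw(\tau u+\zeta^\perp),\qquad A(\tau)=u^T\nabla\Phi(\tau u)=E\,a(\tau+\bar\gamma Z).$$

The function $a$ is nondecreasing, and $|a|\le U$.

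Among the $M$ samples from which $z_1$ is selected, let $z'$ maximize $u^Tz$. Then $u^Tz'=\sigma Z_*$, where $Z_*$ is the maximum of $M$ standard normals. The orthogonal part of $z'$ keeps its Gaussian law and is independent of $Z_*$. Since $\Gamma(z_1)\ge\Gamma(z')$, (8) gives

$$E\Gamma(z_1)\ge\|v\|\,E\,a(\sigma Z_*+\gamma Z-\|v\|)-8U/T.$$

We have $P(Z_*<\sqrt k)\le\exp(-M\,P(Z\ge\sqrt k))\le\exp(-\Omega(\sqrt{M/\ln M}))=O(1/T)$. Also $P(Z>\sqrt{2\ln T})\le1/T$. Outside these two events, $\sigma Z_*\ge64$ and $(\bar\gamma-\gamma)Z\le\sigma^2\sqrt{2\ln T}/(2\gamma)\le16$. The argument of $a$ is then at least $46+\bar\gamma Z$. Hence

$$E\Gamma(z_1)\ge\|v\|A(46)-O(U/T).\tag9$$

*Step 4: the gain covers the cost.* Let $\nu$ be the density of $\bar\gamma Z$. We claim that $\nu(x)\le e\,\nu(x')+1/T$ whenever $|x-x'|\le64$. If $|x|\le\bar\gamma^2/128$, then $x'^2-x^2\le64^2+128|x|\le2\bar\gamma^2$, so $\nu(x)\le e\,\nu(x')$. Otherwise $\nu(x)\le\exp(-\bar\gamma^2/(2\cdot128^2))\le1/T$.

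Now $A'(\tau)=\int\nu(\tau-s)\,da(s)$, and the positive measure $da$ has mass at most $2U$. With $\kappa=\min_{[0,64]}A'\ge0$, the claim gives $A'\le e\kappa+2U/T$ on $[0,64]$. Using $\|v\|A(0)=m^Tv$,

$$S=\int_0^{2\|v\|}A(\tau)\,d\tau\le2m^Tv+4e\|v\|\kappa+16U/T,\qquad\|v\|A(46)\ge m^Tv+46\|v\|\kappa.$$

Substituting these bounds and (9) into (7),

$$2E\Delta\le\tfrac74m^Tv+(4e-11.5)\|v\|\kappa+O(U/T)\le O(U/T).\qquad\square$$

### 4.3 Lower bounds

Both constructions let the true features follow the orthogonal walk of (Abernethy et al., 2008). The first also hides the true label outside a small ball, as (Brieden et al., 1998) do for diameter estimation. Its loss is shaped so that the comparator pays little for the ball, while the learner almost never sees a loss value that reveals the comparator.

Scaling the losses lets us take $U=1$. It suffices to bound the expected regret on a random sequence of examples. We call the incorrect labels decoys, and ties are broken in their favor.

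**Theorem 4.4: Lower bound for $Q$ calls.** *There is an absolute constant $c>0$ such that, for all $d$, $T$ and $Q$,*

$$R(T,Q)\ge cU\min\Big\{\sqrt T,\ \sqrt d+\frac d{\ln(2Qd)}\Big\}.$$

*Proof.* We use $n\le T$ rounds and fill the rest with single-label examples.

The bound $\sqrt{\min\{T,d\}}$ follows from a standard construction (see Gupta et al., 2026). For $t\le n=\min\{T,d\}$, offer two labels whose features are plus and minus the $t$-th basis vector. Choose the true label by a fair coin, and give the other loss $2/\sqrt n$. The learner's expected loss is $\sqrt n$, while $w^*=\sum_tf_t(y_t)/\sqrt n$ has zero hinge loss. This settles $d=1$.

For $d\ge2$, put

$$\eta=\frac1{16Qd^4},\qquad\rho^2=\frac{2\ln(1/\eta)}{d-1}.$$

If $\rho>1/8$, then $d/\ln(2Qd)=O(1)$ and the bound above suffices. Otherwise let $n=\min\{T,\lfloor1/(64\rho^4)\rfloor\}$, which is at most $d^2$. We show that the regret is at least $\sqrt n/4$, which completes the proof.

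*The examples.* Let $s_0=0$. Draw $u_t$ uniformly from the unit sphere of $s_{t-1}^\perp$, and set $s_t=s_{t-1}+u_t$. Then $\|s_t\|^2=t$, so $w^*=s_n/\sqrt n$ is a unit vector. The true label has features $u_t$.

As a function of $s_{t-1}$, choose a finite set $N_t$ of unit vectors in $s_{t-1}^\perp$ such that $\max_{e\in N_t}a^Te\ge\|a\|/2$ for all $a\in s_{t-1}^\perp$. For each $e\in N_t$ there is a decoy $y$ with

$$f_t(y)=2\rho e,\qquad\mathcal L_t(y)=2-\big(w^{*T}f_t(y)-\tau\big)_+,\qquad\text{where }\tau=2\rho\big(\rho+1/\sqrt n\big).$$

These losses lie in $[1,2]$, and $r_t(w^*)\le2+\tau-w^{*T}u_t$. Thus

$$\sum_tr_t(w^*)\le(2+\tau)n-\sqrt n.\tag{10}$$

*The learner's loss.* Consider an idealized run in which every call made before a prediction returns the best decoy, and every decoy loss is reported as 2. Calls made after a prediction are answered truthfully. We bound the probability that some answer in this run is wrong, using the spherical estimate

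$$E\big[e^{a^Tu_t}\mid u_1,\dots,u_{t-1}\big]\le e^{\|a\|^2/(2(d-1))}.\tag{11}$$

A query made before the prediction in round $t$ depends only on $u_1,\dots,u_{t-1}$ and the learner's randomness. Let $a$ be its projection on $s_{t-1}^\perp$. Some decoy scores at least $\rho\|a\|$, so the answer is wrong only if $a^Tu_t>\rho\|a\|$. By (11), this has probability at most $e^{-(d-1)\rho^2/2}=\eta$.

A decoy received in round $t$, with features $2\rho e$, depends only on $u_1,\dots,u_t$ and the learner's randomness. Since $e\perp s_{t-1}$, we have $e^Ts_n\le1+\sum_{j>t}e^Tu_j$. Its loss differs from 2 only if the last sum exceeds $\rho\sqrt n$. Iterating (11) bounds this probability by $\eta$ as well.

So with probability at least $1-2Qn\eta$, every answer is right. The real run then coincides with the idealized one and has loss $2n$. The learner's expected loss is therefore at least $2n-4Qn^2\eta\ge2n-1/4$. By (10), the regret is at least

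$$\sqrt n\,\big(1-2\rho-2\rho^2\sqrt n\big)-\tfrac14\ge\tfrac12\sqrt n-\tfrac14\ge\tfrac14\sqrt n.\qquad\square$$

**Theorem 4.5: One call is not enough.** *For $d\ge2$, $R(T,1)\ge U\sqrt T/2$.*

*Proof.* Let $s_0=0$, and let $e_t\perp s_{t-1}$ be a unit vector determined by $s_{t-1}$. Choose $u_t=\pm e_t$ by a fair coin, and set $s_t=s_{t-1}+u_t$ and $w^*=s_T/\sqrt T$. The true label has features $u_t$. Two decoys have features $\pm e_t$ and losses $a_t-w^{*T}f_t(y)$, where the $a_t$ are independent and uniform on $[2,2+4T^2]$. Inference always returns a decoy, and $r_t(w^*)=a_t-w^{*T}u_t$. The regret against $w^*$ is thus

$$\sqrt T-\sum_tw^{*T}f_t(\hat y_t).$$

Suppose the learner were shown $a_t$ in place of the one loss it observes. Then $\hat y_t$ would be independent of the coins of rounds $t,\dots,T$. Each summand would have conditional mean $s_{t-1}^Tf_t(\hat y_t)/\sqrt T=0$.

Given all the coins and the learner's randomness, this substitution changes each observation by at most $1/(4T^2)$ in total variation. It therefore changes the whole run by at most $1/(4T)$. The sum is bounded by $T$ in absolute value, so its mean changes by at most $1/2$. The regret is at least $\sqrt T-1/2\ge\sqrt T/2$. □

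Theorems 4.3 and 4.4 together give the last row of the table.

**Corollary 4.6: Optimal trade-off.** *If $T\ge\max\{3,d^2\}$ and $T^7\le Q\le\exp\sqrt{d/\ln T}$, then $R(T,Q)=\Theta(Ud/\ln Q)$.*

The lower bounds concern the access model of Definition 2.1. They do not cover learners that revisit old examples or run loss-augmented inference. Theorem 4.5 also uses losses whose range grows with $T$. For constant $Q\ge2$, a factor $\ln d$ between Theorems 4.2 and 4.4 remains open.

### 4.4 Generalization to new examples

Suppose the examples are i.i.d. Choose a round $t\le T$ uniformly, and use the state of Algorithm 1 at the start of that round to predict on a fresh example. That state is independent of example $t$, so averaging Theorem 4.2 gives

$$E\,\mathcal L(\hat y)\le\inf_{w\in\mathcal W,\ \|w\|\le U}E\,r(w)+\frac{20U(d+1)}T.$$

This bound holds in expectation. It has rate $1/T$ and coefficient one on the hinge risk, and it needs no condition on the noise.

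## 5 Robustness to approximate computation

Algorithm 1 was stated with exact inference and exact expectations. We relax each in turn.

### 5.1 Inexact inference

**Theorem 5.1: Inference errors enter additively.** *Suppose that in round $t$ the labels $y^0$ and $y^1$ come within $\delta_t^0$ and $\delta_t^1$ of the best scores under $m$ and $m+\beta\xi$, respectively. Suppose also that $y^0$ is chosen before $G$ is drawn. Then the bounds of Theorem 4.2 increase by at most $\sum_tE[\frac34\delta_t^0+\frac12\delta_t^1]$.*

*Proof.* Optimality of $y^1$ was used only in the second inequality of (4), whose right side now gains $\delta_t^1$. Optimality of $y^0$ was used only for $m^Tv\le0$, which becomes $m^Tv\le\delta_t^0$. Thus $2E\Delta_t\le E[\frac32\delta_t^0+\delta_t^1]$. □

### 5.2 Sampled expectations

**Corollary 5.2: Polynomial time.** *Let $\mathcal W$ lie in the ball of radius $U$. There is a two-call learner with regret $20Ud+O(U)$ for every $T$. Its round $t$ uses an expected $\mathrm{poly}(d,t)$ arithmetic operations and projections onto $\mathcal W$.*

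*Proof.* Take $\lambda=20(d+1)/U$. In round $t$, draw $t^4$ independent pairs $\pm\zeta$, and compute each perturbed leader to within distance $U/t^2$. The objective to be minimized is explicit and $\lambda$-strongly convex, with subgradients of norm at most $B=\|\zeta\|+\lambda U+2t$. With stepsizes $1/(\lambda j)$, the $j$-th projected subgradient iterate is within $2B/(\lambda\sqrt j)$ of the optimum (Rakhlin et al., 2012, Lemma 1). So an expected $\mathrm{poly}(d,t)$ steps suffice.

Replace $m$ and $m+\beta\xi$ by the corresponding sample averages. The pairing makes both of these convex combinations of points of $\mathcal W$. Each has expected error $O(U/t^2)$ in norm. An error of norm $x$ in the weights costs at most $2x$ in score, so Theorem 5.1 adds $\sum_tO(U/t^2)=O(U)$ to the regret. □

This learner stores $O(d)$ numbers per past round, so it needs more memory and arithmetic than the subgradient method. Its work on the label space is two plain inference calls and two loss evaluations per round.
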